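# An Additive and Near-Optimal Price of Rationality in Markov Stackelberg Games with a Myopic Follower

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online learning in Markov Stackelberg games with general function approximation. The follower is myopic, has hidden rewards in $[0,1]$, and gives a logit response with known rationality $\eta$ over a finite set $\mathcal B$. Under realizability, Bellman completeness and bounded decoupling coefficients, the existing guarantee for single-objective learning multiplies $\sqrt T$ by $|\mathcal B|^8e^{8\eta}$. Under the same assumptions, we remove this factor and pay only an additive term proportional to
$$\kappa=e^{\eta}\min\{|\mathcal B|,e^{\eta}\}.$$
For horizon $H\ge2$, $\eta\ge5$ and $d\ge64\eta^3$, we construct $d$-dimensional follower classes on which every algorithm has regret $\Omega(H\min\{T,\,d\sqrt T+\kappa d^2/\eta^4\})$. This matches the follower's terms in our upper bound up to factors polylogarithmic in $T$ and $\kappa$. The lower bound holds for every $|\mathcal B|\ge2$ with ordinary mixed commitments. With commitments contingent on the follower's action, it holds if $|\mathcal B|=2$ or if the hypothesis class may couple the two players' models. We also show that no constant linear penalty on the likelihood can make the cost additive.

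## 1 INTRODUCTION

In a Markov Stackelberg game (MSG), a leader commits to a policy and a follower responds to it. The leader sees the follower's actions but never his rewards. When the follower is nearly rational, some of his actions are exponentially rare, and the leader learns little about them.

Our starting point is the manuscript we cite as [Source]. Its algorithm maximizes the leader's value minus a linear penalty on estimation losses. Its Theorem 1 bounds the regret over $T$ episodes by
$$\big(H(\beta_1+\beta_2)+4C_\eta^2d_1+16(C_0+C_1)^2d_2\big)\sqrt T+O(H\log(H/\delta)).\tag{1.1}$$
Here $d_1,d_2$ are the decoupling coefficients of the leader and follower, and $\beta_1,\beta_2$ are entropy terms. The constant $C_1$ contains $|\mathcal B|^4e^{4\eta}$. We ask how much of this dependence is necessary.

**Contributions.** All results concern a myopic follower with known $\eta$.

- **An additive cost (Theorem 1).** Under realizability, completeness and bounded decoupling coefficients, a hinge penalty gives regret of order
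$$\sqrt{Hd_1\beta_2T}+H\sqrt{d_2\beta_1T}+H\kappa d_2\beta_1+H^2\log(2/\delta).$$
Since $\kappa\le e^{2\eta}$, there is no explicit growth with the number of follower actions beyond $|\mathcal B|=e^\eta$.
- **A matching lower bound (Theorem 2).** For $H\ge2$, $\eta\ge5$ and dimension $d\ge64\eta^3$, both follower terms are necessary up to logarithms in $T$ and $\kappa$, in each of three commitment settings. This identifies the exponential rate in $\eta$ and its saturation in $|\mathcal B|$.
- **A separation (Theorem 3).** For $\eta\ge7$, there is a one-step game on which the linear penalty has regret $\Omega(\min\{T,\sqrt{\kappa T}\})$ for every constant weight. So some exponential factor in (1.1) is unavoidable for that algorithm.

The main tool is Lemma 5: a decoupling inequality tolerates $k$ outliers per round at an additive cost $O(kd_2)$. This lets us analyze the follower at the scale of his logits using only the original coefficient $d_2$.

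## 2 RELATED WORK

**Learning Stackelberg equilibria.** Bai et al. (2021) and Zhong et al. (2023) study followers who best respond. Chen et al. (2023) introduced the quantal model used here, the centered response error, and the confidence-set algorithm MLE-GOLF. Their analysis already puts the exponential constant in a second-order term. That constant contains $|\mathcal B|^4e^{4\eta}$, and their first-order term retains polynomial factors of $\eta$ and $\log|\mathcal B|$.

The closest recent work is W. Zhang (2026), which treats linear games with finite spaces and non-contingent commitments. It obtains the optimal leading term $\tilde O(dH^{3/2}\sqrt T)$ without knowing $\eta$. Its additive cost is controlled by the smallest response probability or by the geometry of the features. For fixed $|\mathcal B|$, that cost is polynomial in $\eta$ and the numbers of states and leader actions. It also proves lower bounds on the cost of searching for favorable responses. Our upper bound covers general function classes, infinite state spaces and contingent commitments. In linear games, our leading term is larger than Zhang's by $\sqrt H$. Our hard instances have exponentially many leader actions, so they do not conflict with the polynomial bound.

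**General function approximation.** Decoupling coefficients (Dann et al., 2021; Xiong et al., 2022) are relatives of the eluder dimension (Russo & Van Roy, 2013). Our treatment of the leader's Bellman error follows Jin et al. (2021). The linear-penalty objective follows Liu et al. (2023). Subsampling has been used to dilute corrupted data by Lykouris et al. (2021); we use it only in the analysis.

**Logistic models.** Faury et al. (2020) and Abeille et al. (2021) moved the inverse curvature of logistic bandits into an additive term. Bakhtiari et al. (2025) do so through a localized eluder dimension of the excess loss, whose value at the localization scale enters the additive term. We need no additional complexity measure. The use of nearly orthogonal actions to hide a good response goes back at least to Dong et al. (2019).

## 3 PRELIMINARIES

We write $\lesssim$ for inequality up to an absolute constant and set $\sigma(z)=1/(1+e^{-z})$. We assume that the displayed maxima are attained and can be selected measurably.

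### 3.1 MARKOV STACKELBERG GAMES

A game has a state space $\mathcal S$, finite action sets $\mathcal A,\mathcal B$, horizon $H$, transitions $P_h$ and a known initial distribution $\rho$. The leader's reward $u_h(s,a,b)$ and the follower's reward $r_h(s,a,b)$ lie in $[0,1]$.

A *prescription* $\alpha$ assigns a distribution $\alpha(\cdot|b)$ over $\mathcal A$ to each $b\in\mathcal B$. Fix a compact set $\mathbb A$ of admissible prescriptions. Commitments are *contingent* if $\mathbb A$ contains all prescriptions. They are *independent* if $\mathbb A$ consists of those that do not depend on $b$. A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathbb A$.

At state $s$ with prescription $\alpha$, the follower draws $b$ from
$$\nu_h(b|s,\alpha)\propto\exp\big(\eta\, r_h(s,\alpha,b)\big),\qquad r_h(s,\alpha,b)=\sum_a\alpha(a|b)\,r_h(s,a,b).$$
The leader then draws $a\sim\alpha(\cdot|b)$. She observes states, actions and her own rewards. Let $\mathbb E^\pi$ denote expectation over this process, and let $J(\pi)=\mathbb E^\pi\sum_hu_h$. The regret is
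$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\max_\pi J(\pi)-J(\pi^t)\big).$$

### 3.2 FUNCTION APPROXIMATION

Each $\theta\in\Theta$ specifies follower rewards $r^\theta_h\in[0,1]$, with response $\nu_h^\theta$. Each $\mathcal U_h$ is a class of functions $\mathcal S\times\mathcal A\times\mathcal B\to[0,H-h+1]$. The hypothesis class is any set $\mathcal F\subseteq\mathcal U_1\times\dots\times\mathcal U_H\times\Theta$. [Source] takes the full product.

For $f=(U,\theta)\in\mathcal F$, define
$$W_h^f(s)=\max_{\alpha\in\mathbb A}\sum_{a,b}\nu_h^\theta(b|s,\alpha)\,\alpha(a|b)\,U_h(s,a,b),\qquad \mathbb T_hf=u_h+P_hW^f_{h+1},$$
with $W_{H+1}^f=0$. Let $\pi^f$ attain these maxima, and write $W^f=\mathbb E_{s\sim\rho}W_1^f(s)$.

**Assumption 1 (Realizability).** There is $f^*=(U^*,\theta^*)\in\mathcal F$ with $r^{\theta^*}=r$ and $U^*_h=\mathbb T_hf^*$ for all $h$.

**Assumption 2 (Completeness).** $\mathbb T_hf\in\mathcal U_h$ for all $f\in\mathcal F$ and all $h$.

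Since the follower is myopic, backward induction gives $W^{f^*}=\max_\pi J(\pi)$.

Let $N_1$ be the size of a $1/(HT)$-net of $\Theta$ in the distance $\eta\max_h\|r_h^\theta-r_h^{\theta'}\|_\infty$. Let $N_2$ bound the size of a $1/T$-net, in sup norm, of each class $\mathcal U_h$ and $\{W_h^f:f\in\mathcal F\}$. Nets are subsets of the classes they cover. For a large enough absolute constant $c_0$, set
$$\beta_1=c_0\log(2N_1/\delta),\qquad \beta_2=c_0H^2\log(2HN_2/\delta).$$

## 4 ALGORITHM

Write $\alpha_h^i=\pi_h^i(s_h^i)$. Before episode $t$, define
$$\mathrm{NLL}^t(\theta)=-\sum_{i<t}\sum_h\log\nu_h^\theta(b_h^i|s_h^i,\alpha_h^i),$$
$$Q_h^t(G,f)=\sum_{i<t}\big(G(s_h^i,a_h^i,b_h^i)-u_h^i-W_{h+1}^f(s_{h+1}^i)\big)^2.$$
The excess losses are
$$L_1^t(\theta)=\mathrm{NLL}^t(\theta)-\inf_{\theta'\in\Theta}\mathrm{NLL}^t(\theta'),\qquad L_{h,2}^t(f)=Q_h^t(U_h,f)-\inf_{G\in\mathcal U_h}Q_h^t(G,f).$$

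**Algorithm 1.** In each episode $t$, compute
$$f^t=(U^t,\theta^t)\in\arg\max_{f\in\mathcal F}\Big\{W^f-H\Big(\frac{L_1^t(\theta)}{\beta_1}-1\Big)_+-H\sum_h\Big(\frac{L_{h,2}^t(f)}{\beta_2}-1\Big)_+\Big\},\tag{4.1}$$
and commit to $\pi^t=\pi^{f^t}$.

This is a single objective with no data-dependent constraint, and it does not use $d_1$ or $d_2$. It is an exact-penalty version of the confidence-set rule of Chen et al. (2023), so the new content lies in the analysis. We assume an oracle for (4.1).

## 5 THEORETICAL RESULTS

### 5.1 DECOUPLING COEFFICIENTS

The leader's error is $l_h^f=U_h-\mathbb T_hf$. The follower's error at $x=(s,\alpha,b)$ is
$$m_h^\theta(x)=(r_h^\theta-r_h)(s,\alpha,b)-\mathbb E_{b'\sim\nu_h(\cdot|s,\alpha)}\big[(r_h^\theta-r_h)(s,\alpha,b')\big].$$

**Assumption 3 (Decoupling).** There are $d_1\ge0$ and $d_2\ge1$ such that the following hold for all sequences of length at most $T$. For $f^t\in\mathcal F$, $\pi^t=\pi^{f^t}$ and $\mu\in(0,1/H]$,
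$$\sum_{t,h}\mathbb E^{\pi^t}\big[l_h^{f^t}\big]\le\mu\sum_{t,h}\sum_{i<t}\mathbb E^{\pi^i}\big[(l_h^{f^t})^2\big]+\frac{d_1}\mu.\tag{5.1}$$
For $\theta^t\in\Theta$, points $x_h^t\in\mathcal S\times\mathbb A\times\mathcal B$ and $\mu\in(0,1]$,
$$\sum_{t,h}\big|m_h^{\theta^t}(x_h^t)\big|\le\mu\sum_{t,h}\sum_{i<t}m_h^{\theta^t}(x_h^i)^2+\frac{d_2}\mu.\tag{5.2}$$

These are the two inequalities used in the proof of (1.1), required here only for bounded $\mu$.

### 5.2 REGRET GUARANTEE

**Theorem 1.** Let $\eta>0$, $\delta\in(0,1)$ and $\kappa=e^\eta\min\{|\mathcal B|,e^\eta\}$. Under Assumptions 1–3, for any admissible set $\mathbb A$, with probability at least $1-\delta$ Algorithm 1 satisfies
$$\mathrm{Reg}(T)\lesssim\sqrt{Hd_1\beta_2T}+H\sqrt{d_2\beta_1T}+H\kappa\,d_2\beta_1+H^2\log(2/\delta).$$

In the $\sqrt T$ terms, $\eta$ and $|\mathcal B|$ enter only through the coefficients and covering numbers. The next result shows that in linear games this dependence is logarithmic in $\eta$ and free of $|\mathcal B|$.

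A game is *linear* if $u_h=\phi_h^\top\vartheta_h$, $r_h=\phi_h^\top\theta_h^*$ and $P_h=\phi_h^\top\varpi_h$ for known features $\phi_h(s,a,b)\in\mathbb R^d$. We use the standard normalization $\|\phi_h\|\le1$, $\|\vartheta_h\|,\|\theta_h^*\|\le\sqrt d$ and $\|\int V\,d\varpi_h\|\le\sqrt d\,\|V\|_\infty$.

**Proposition 1.** In a linear game, Algorithm 1 with linear classes has, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\tilde O\big(dH^2\sqrt T+\kappa d^2H^3\big).$$
The notation hides logarithms of $d,H,T,1+\eta$ and $1/\delta$.

## 6 LOWER BOUNDS

We consider three settings:

- **(a)** independent commitments, any $|\mathcal B|\ge2$;
- **(b)** contingent commitments, $|\mathcal B|=2$;
- **(c)** contingent commitments, any $|\mathcal B|\ge2$.

**Theorem 2.** Let $\eta\ge5$, $d\ge64\eta^3$ and $H,T\ge2$. In each setting there is a finite family of games, indexed by $\Theta$ and differing only in the follower's reward, on which every algorithm satisfies
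$$\max_{\theta^*\in\Theta}\mathbb E\,\mathrm{Reg}(T)\gtrsim H\min\Big\{T,\ d\sqrt T+\frac{\kappa d^2}{\eta^4}\Big\}.$$
One class $\mathcal F$ satisfies Assumptions 1–3 for all these games, with $d_1=0$, $d_2\lesssim d\log T$ and $\log|\Theta|\le d$. In (a) and (b), $\mathcal F$ is a product class and the games are linear in dimension $d+4$. In (c), $\mathcal F$ is not a product class.

On these families, Theorem 1 with $\delta=1/T$ gives expected regret
$$O\big(H(d\sqrt T+\kappa d^2)\log^2T+H^2\log T\big).$$
Since $\eta\le\log\kappa$, both follower terms of Theorem 1 are tight up to logarithmic factors.

Next consider the *linear-penalty algorithm* of [Source]. It replaces (4.1) by
$$W^f-\lambda\,\mathrm{NLL}^t(\theta)-\lambda'\sum_hL_{h,2}^t(f),$$
and [Source] takes $\lambda=\lambda'=1/\sqrt T$.

**Theorem 3.** Let $\eta\ge7$ and $T\ge2$. There is a one-step game with two equally likely initial states, contingent commitments and $|\mathcal B|=2$, together with a product class satisfying Assumptions 1–3, such that:

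1. $d_1=0$, $d_2\lesssim\eta^2\log T$ and $\log|\Theta|\lesssim\eta\log\eta$.
2. For all constant weights $\lambda,\lambda'\ge0$, the linear-penalty algorithm satisfies both
$$\mathbb E\,\mathrm{Reg}(T)\gtrsim\min\{T,\kappa/\lambda\}\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}(T)\gtrsim\min\{T,\sqrt{\kappa T}\}.$$

At $T=\lceil\kappa^2\rceil$, the weight $1/\sqrt T$ therefore gives linear regret, and every constant weight gives regret $\Omega(T^{3/4})$. Algorithm 1 has regret $\tilde O(\sqrt T)$ on the same game.

## 7 CONCLUSION

Under Assumptions 1–3, a myopic quantal follower costs the leader an additive term proportional to $e^\eta\min\{|\mathcal B|,e^\eta\}$. This is optimal up to logarithms in the settings of Theorem 2. We do not claim that the leader's term is optimal. For contingent commitments with a product class and many follower actions, we do not know whether the factor $\min\{|\mathcal B|,e^\eta\}$ is necessary.

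## A TECHNICAL LEMMAS

Throughout, $\Lambda=1+\eta$.

**Lemma 1 (Martingale inequalities).** Let $X_i$ be adapted, and let $\mathbb E_i$ denote expectation given the past. Each statement holds with probability at least $1-\delta$, simultaneously for all partial sums.

1. If $\mathbb E_ie^{X_i}\le1$, then $\sum X_i\le\log(1/\delta)$.
2. If $|X_i|\le R$ and $0<\lambda\le1/R$, then $\sum X_i\ge\sum\mathbb E_iX_i-\lambda\sum\mathbb E_iX_i^2-\lambda^{-1}\log(1/\delta)$.
3. If $0\le X_i\le R$, then $\sum\mathbb E_iX_i\le2\sum X_i+4R\log(1/\delta)$.

*Proof.* Part 1 is Ville's inequality. Since $e^z\le1+z+z^2$ for $z\le1$, part 1 applies to $-\lambda X_i+\lambda\mathbb E_iX_i-\lambda^2\mathbb E_iX_i^2$, which gives part 2. Taking $\lambda=1/(2R)$ gives part 3. □

**Lemma 2 (Logit responses).** Fix $\theta,h,s,\alpha$, and let $p=\nu_h(\cdot|s,\alpha)$ and $q=\nu_h^\theta(\cdot|s,\alpha)$. Define
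$$\ell=\log(q/p),\quad g=\eta\, m_h^\theta(s,\alpha,\cdot),\quad\omega=\min\{\ell^2,1\},\quad D=\sum_b\big(\sqrt{p(b)}-\sqrt{q(b)}\big)^2.$$
Then:

1. $g=\ell+\mathrm{KL}(p\|q)$ and $|\ell|\le2\eta$.
2. $\mathbb E_p\omega\le7D$ and $\mathrm{KL}(p\|q)\lesssim\Lambda D$.
3. $\mathrm{TV}(p,q)\le\mathbb E_p\varphi(g)$, where $\varphi(z)=(\min\{e^z,\kappa\}-1)_+$.

*Proof.* Let $z(b)=\eta(r_h^\theta-r_h)(s,\alpha,b)\in[-\eta,\eta]$. Then $\ell=z-\log\mathbb E_pe^z$, so $|\ell|\le2\eta$. Also $g=z-\mathbb E_pz=\ell-\mathbb E_p\ell$, which proves part 1.

For part 2, write $D=\mathbb E_p(e^{\ell/2}-1)^2$ and $\mathrm{KL}(p\|q)=\mathbb E_p[e^\ell-1-\ell]$. Pointwise,
$$(e^{\ell/2}-1)^2\ge(1-e^{-1/2})^2\omega\ge\omega/7.$$
The ratio $(e^\ell-1-\ell)/(e^{\ell/2}-1)^2$ extends continuously to $\ell=0$, tends to $1$ at $+\infty$, and is asymptotic to $|\ell|$ at $-\infty$. It is therefore $O(\Lambda)$ for $\ell\ge-2\eta$.

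For part 3, we have $e^\ell\le e^{2\eta}$ and $e^\ell\le1/p\le|\mathcal B|e^\eta$, so $e^\ell\le\kappa$. Part 1 gives $\ell\le g$. Hence $\mathrm{TV}(p,q)=\mathbb E_p(e^\ell-1)_+\le\mathbb E_p\varphi(g)$. □

For an observed step $j=(i,h)$, write $\ell_j^\theta,g_j^\theta,\omega_j^\theta,D_j^\theta$ for these quantities at $x_h^i=(s_h^i,\alpha_h^i,b_h^i)$. Write $j\prec t$ if $i<t$.

**Lemma 3 (Likelihood).** With probability at least $1-2\delta/5$, for all $t\le T$ we have $L_1^t(\theta^*)\le\beta_1$, and every $\theta$ with $L_1^t(\theta)\le2\beta_1$ satisfies
$$\sum_{j\prec t}\big(D_j^\theta+\omega_j^\theta\big)\le46\beta_1.$$

*Proof.* We use the standard Hellinger argument (T. Zhang, 2023). Order the steps in time and condition on everything before the follower's draw. Then
$$\mathbb E_je^{\ell_j/2}=1-D_j/2\le e^{-D_j/2},\qquad\mathbb E_je^{\omega_j}\le1+2\mathbb E_j\omega_j\le e^{14D_j}.$$
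Apply Lemma 1(1) to $(\ell_j+D_j)/2$ and to $\omega_j-14D_j$, with a union bound over the net of $\Theta$.

Moving $\theta$ to the net changes $\ell_j$ by at most $2/(HT)$, and changes each of $\omega_j,D_j$ by at most $4/(HT)$. There are at most $HT$ steps. So, for $c_0$ large enough, all $\theta$ and $t$ satisfy
$$\sum_{j\prec t}(\ell_j^\theta+D_j^\theta)\le\beta_1,\qquad\sum_{j\prec t}\omega_j^\theta\le14\sum_{j\prec t}D_j^\theta+\beta_1.$$
The first inequality gives $L_1^t(\theta^*)=\sup_\theta\sum\ell_j^\theta\le\beta_1$. Since $-\sum\ell_j^\theta\le L_1^t(\theta)$, it also gives $\sum D_j^\theta\le3\beta_1$ when $L_1^t(\theta)\le2\beta_1$. The second then gives $\sum\omega_j^\theta\le43\beta_1$. □

**Lemma 4 (Bellman loss).** With probability at least $1-\delta/5$, for all $t\le T$ and $h$ we have $L_{h,2}^t(f^*)\le\beta_2$, and every $f$ with $L_{h,2}^t(f)\le2\beta_2$ satisfies
$$\sum_{i<t}\mathbb E^{\pi^i}\big[(l_h^f)^2\big]\le6\beta_2.$$

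*Proof.* This follows Jin et al. (2021). Fix $h$, a net element $G$ of $\mathcal U_h$, and a net element $V$ of $\{W_{h+1}^f\}$. Put $M=u_h+P_hV$ and $y_i=u_h^i+V(s_{h+1}^i)$. Let $X_i=(G-y_i)^2-(M-y_i)^2$, evaluated at $(s_h^i,a_h^i,b_h^i)$.

Given the earlier episodes,
$$\mathbb E_iX_i=\mathbb E^{\pi^i}(G-M)^2,\qquad|X_i|\le H^2,\qquad\mathbb E_iX_i^2\le4H^2\,\mathbb E_iX_i.$$
Apply Lemma 1(2) with $\lambda=1/(8H^2)$ and a union bound over at most $HN_2^2$ choices. Passing to the nets changes each summand by $O(H/T)$. Thus, for all $G\in\mathcal U_h$ and $f\in\mathcal F$,
$$Q_h^t(G,f)-Q_h^t(\mathbb T_hf,f)\ge\frac12\sum_{i<t}\mathbb E^{\pi^i}(G-\mathbb T_hf)^2-\beta_2.$$
Taking $f=f^*$ proves the first claim. For the second, take $G=U_h$. By Assumption 2, the left side is then at most $L_{h,2}^t(f)$. □

**Lemma 5 (Decoupling with outliers).** Fix sequences $\theta^t$ and $x_h^t$, and a nonempty set $S\subseteq[T]$. Suppose that for each $t\in S$ there is a set $O_t\subseteq[t-1]$ with $|O_t|\le k$ and
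$$\sum_{i<t,\ i\notin O_t}\ \sum_hm_h^{\theta^t}(x_h^i)^2\le M.$$
Then (5.2) implies
$$\sum_{t\in S}\sum_h\big|m_h^{\theta^t}(x_h^t)\big|\le4\sqrt{d_2M|S|}+4(k+1)d_2.$$

*Proof.* Mark each element of $S$ independently with probability $\xi\le1/(2k+2)$. Let $I$ consist of the marked $t$ for which no element of $O_t$ is marked. For each $t\in S$,
$$\mathbb P(t\in I)\ge\xi(1-k\xi)\ge\xi/2.$$
If $i<t$ both lie in $I$, then $i\notin O_t$. Any given pair lies in $I$ with probability at most $\xi^2$.

Apply (5.2) with $\mu=1$ to the subsequence indexed by $I$, and average over the marks:
$$\frac\xi2\sum_{t\in S}\sum_h\big|m_h^{\theta^t}(x_h^t)\big|\le\xi^2M|S|+d_2.$$
Now choose $\xi=\min\{\sqrt{d_2/(M|S|)},\,1/(2k+2)\}$. □

## B PROOF OF THEOREM 1

Work on the events of Lemmas 3 and 4.

**Step 1: optimism and decomposition.** The hypothesis $f^*$ has zero penalty in (4.1). Hence $W^{f^t}\ge W^{f^*}$, and the total penalty of $f^t$ is at most $W^{f^t}-W^{f^*}\le H$. It follows that $L_1^t(\theta^t)\le2\beta_1$ and $L_{h,2}^t(f^t)\le2\beta_2$ for every $h$.

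Let $\mathrm{TV}_h^t(s)$ be the total variation distance between $\nu_h^{\theta^t}(\cdot|s,\pi_h^t(s))$ and $\nu_h(\cdot|s,\pi_h^t(s))$. Since $U_h^t\in[0,H]$,
$$\mathbb E^{\pi^t}W_h^{f^t}(s_h)\le\mathbb E^{\pi^t}\big[U_h^t+H\,\mathrm{TV}_h^t\big]=\mathbb E^{\pi^t}\big[u_h+W_{h+1}^{f^t}(s_{h+1})+l_h^{f^t}+H\,\mathrm{TV}_h^t\big].$$
Telescoping over $h$ and using optimism gives
$$\mathrm{Reg}(T)\le\underbrace{\sum_{t,h}\mathbb E^{\pi^t}\big[l_h^{f^t}\big]}_{I_1}+H\underbrace{\sum_{t,h}\mathbb E^{\pi^t}\big[\mathrm{TV}_h^t\big]}_{I_2}.\tag{B.1}$$

**Step 2: the leader's term.** If $d_1>T$, the theorem follows from $\mathrm{Reg}(T)\le HT$. Otherwise $\mu=\sqrt{d_1/(H\beta_2T)}$ is at most $1/H$. Lemma 4 and (5.1) give
$$I_1\le6\mu H\beta_2T+d_1/\mu\le7\sqrt{Hd_1\beta_2T}.\tag{B.2}$$
When $d_1=0$, let $\mu\downarrow0$.

**Step 3: reduction to observed errors.** Put $g_{t,h}=\eta\, m_h^{\theta^t}(x_h^t)$. We apply Lemma 1(3) twice, each time with failure probability $\delta/5$.

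The first application is over episodes, to $\sum_h\mathrm{TV}_h^t(s_h^t)\in[0,H]$. The second is over steps, to $\varphi(g_{t,h})\in[0,\kappa]$. By Lemma 2(3), the mean of $\varphi(g_{t,h})$ given everything before the follower's draw is at least $\mathrm{TV}_h^t(s_h^t)$. Therefore
$$I_2\lesssim\sum_{t,h}\varphi(g_{t,h})+(\kappa+H)\log(2/\delta).\tag{B.3}$$

Let $Y=\lfloor\log\kappa\rfloor$. For every real $z$,
$$\varphi(z)\le2|z|+\sum_{y=1}^Ye^{y+1}\mathbb 1\{z>y\}.$$
Indeed, the first term suffices if $z\le1$ or $Y=0$. Otherwise the term $y=\min\{\lceil z\rceil-1,Y\}$ suffices. With $n_y=\#\{(t,h):g_{t,h}>y\}$, we obtain
$$\sum_{t,h}\varphi(g_{t,h})\le2\sum_{t,h}|g_{t,h}|+\sum_{y=1}^Ye^{y+1}n_y.\tag{B.4}$$

**Step 4: the first sum in (B.4).** Fix $t$, and evaluate all quantities at $\theta^t$. Lemma 2 gives, for every $j\prec t$,
$$g_j^2\lesssim\ell_j^2+\Lambda^2D_j^2.\tag{B.5}$$
Call $j$ *bad* if $|\ell_j|>1$ or $D_j>\Lambda^{-2}$. By Lemma 3, at most $46\Lambda^2\beta_1$ steps are bad. At every other step, (B.5) gives $g_j^2\lesssim\omega_j+D_j$.

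Let $O_t$ be the set of earlier episodes that contain a bad step. Lemma 5 then applies with $S=[T]$, $k\lesssim\Lambda^2\beta_1$ and $M\lesssim\beta_1/\eta^2$. Multiplying its conclusion by $\eta$ gives
$$\sum_{t,h}|g_{t,h}|\lesssim\sqrt{d_2\beta_1T}+\Lambda^3d_2\beta_1.\tag{B.6}$$

**Step 5: the second sum in (B.4).** Since $|\ell_j|\le2\eta$ and $D_j\le2$, inequality (B.5) gives $g_j^2\lesssim\Lambda^2(\omega_j+D_j)$ at every step. So Lemma 5 also applies with $k=0$ and $M\lesssim\Lambda^2\beta_1/\eta^2$.

If $n_y>0$, take $S$ to be the episodes containing a step with $g_{t,h}>y$. Then $|S|\le n_y$, and
$$y\,n_y\lesssim\Lambda\sqrt{d_2\beta_1n_y}+\Lambda d_2.$$
Hence
$$n_y\lesssim d_2\beta_1\Big(\frac{\Lambda^2}{y^2}+\frac\Lambda y\Big).$$
The sum in (B.4) is empty if $Y=0$. If $Y\ge1$, then $\log\kappa\ge\eta$ implies $\Lambda\le3Y$. Also $\sum_{y\le Y}e^y/y^a\lesssim e^Y/Y^a$ for $a\in\{1,2\}$. Thus
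$$\sum_{y=1}^Ye^{y+1}n_y\lesssim\kappa\,d_2\beta_1.\tag{B.7}$$

Finally, $\Lambda^3\lesssim e^\eta\le\kappa$ and $\log(2/\delta)\lesssim d_2\beta_1$. Combining (B.1)–(B.4), (B.6) and (B.7) proves the bound. The total failure probability is at most $\delta$. □

## C PROOF OF DECOUPLING COEFFICIENT BOUNDS

**Lemma 6.** Let $G\ge1$, and let $\psi_t,w_t\in\mathbb R^d$ satisfy $\|\psi_t\|\le2$, $\|w_t\|\le R$ and $|w_t^\top\psi_t|\le2G$. For at most $T$ terms and $\mu\in(0,1/G]$,
$$\sum_t|w_t^\top\psi_t|\le\mu\sum_t\sum_{i<t}(w_t^\top\psi_i)^2+\frac{O(d\log(2+TR))}\mu.$$

*Proof.* Let $\Sigma_t=(TR^2)^{-1}I+\sum_{i<t}\psi_i\psi_i^\top$ and $v_t=\psi_t^\top\Sigma_t^{-1}\psi_t$. If $v_t\le1$, then
$$|w_t^\top\psi_t|\le\mu\, w_t^\top\Sigma_tw_t+\frac{v_t}{4\mu}\le\mu\sum_{i<t}(w_t^\top\psi_i)^2+\frac\mu T+\frac{v_t}{4\mu}.$$
If $v_t>1$, use $|w_t^\top\psi_t|\le2/\mu$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_t\min\{1,v_t\}\le2d\log(1+4T^2R^2)$. Summing, and using $\mu\le1/\mu$, completes the proof. □

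**Proof of Proposition 1.** Let $\mathcal U_h$ contain the functions $\phi_h^\top w$ with $\|w\|\le H\sqrt d$ and values in $[0,H-h+1]$. Let $\Theta$ contain the tuples with $\|\theta_h\|\le\sqrt d$ and rewards in $[0,1]$. Take $\mathcal F$ to be their product. Since $\mathbb T_hf=\phi_h^\top(\vartheta_h+\int W^f_{h+1}d\varpi_h)$, Assumptions 1 and 2 hold.

The error $l_h^f$ is linear in $\phi_h$. Apply Lemma 6 at each step with $\psi_t=\mathbb E^{\pi^t}\phi_h$ and $G=H$, followed by Jensen's inequality. This gives $d_1=\tilde O(dH)$.

Next, $m_h^\theta(x)=(\theta_h-\theta_h^*)^\top\psi(x)$, where $\psi(x)$ is the feature averaged under $\alpha$ and centered under $\nu_h$. Lemma 6 with $G=1$ gives $d_2=\tilde O(dH)$.

Finally, $W_h^f$ is Lipschitz in $w_h$ with constant $1$ and in $\theta_h$ with constant $O(H\eta)$. Volume bounds give $\beta_1=\tilde O(dH)$ and $\beta_2=\tilde O(dH^2)$. Substitute these in Theorem 1. □

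## D PROOF OF THEOREM 2

### D.1 REDUCTION TO BINARY FEEDBACK

Split $\mathcal B$ into groups $\mathcal B_1,\mathcal B_0$ of sizes $n_1,n_0$. There is one *decisive* step. At that step, the follower's reward $r^\theta(a,b)$ depends on $b$ only through its group. If he chooses from $\mathcal B_1$, the leader receives $1$ then and at all later steps, through an absorbing state. Otherwise she enters a second absorbing state and receives $0$. All other rewards are zero.

- In (a) and (b), the decisive step is step 1. In (b), the reward on $\mathcal B_0$ will not depend on $a$, so only the prescription for $\mathcal B_1$ matters.
- In (c), the leader's first action $a$ becomes the state at step 2, which is decisive. The follower's reward reads $a$ from the state and ignores the current leader action.

In every case, an episode amounts to choosing a distribution $x_t$ over $\mathcal A$ and observing a bit of mean $p_\theta(x_t)$, which indicates the group. In (c), $x_t$ is the point mass at the realized first action. All other observations can be simulated without knowing $\theta$. Expected regret in the game is at least $H/2$ times expected regret in this bandit.

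Let $U^\theta$ be the optimal action-value function of game $\theta$, and take $\mathcal F=\{(U^\theta,\theta)\}$. Each $\mathcal U_h$ consists of the corresponding $U_h^\theta$. All games share $u$ and $P$, so every $l_h^f$ vanishes. Assumptions 1 and 2 hold, and $d_1=0$. In (a) and (b), $U^\theta$ does not depend on $\theta$, so $\mathcal F$ is a product.

In both families below, the decisive reward is a known constant for each group plus $0$ or $\pm\chi(a)^\top w_\theta$. Here $\chi(a)$ and $w_\theta$ have dimension at most $d$ and norm at most $1$. Lemma 6 gives $d_2\lesssim d\log T$. In (a) and (b), adding indicators of the two groups and the two absorbing states makes the game linear in dimension $d+4$, after rescaling by a constant.

It suffices to prove each term of the lower bound separately, and then use the family with the larger term.

### D.2 THE ADDITIVE TERM

Set $\gamma=2\eta$ in (a) and (c), and $\gamma=\eta$ in (b). Let $q=\lceil\gamma\rceil$, $k=\lfloor d/q\rfloor$ and $v=k/\gamma$. The assumptions on $d$ and $\eta$ give
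$$v\ge4\gamma\ge20,\qquad v\ge d/(10\eta^2).$$

Take $\mathcal A=\Theta=[q]^k$, so $\log|\Theta|\le d$. For a distribution $x$ with coordinate marginals $x_j$, define
$$R_\theta(x)=\frac1k\sum_{j=1}^kx_j(\theta_j)\in[0,1].$$
For a pure action, this is the inner product of two one-hot encodings, each scaled by $k^{-1/2}$. If $\theta$ is uniform and $x$ is fixed, then $e^z\le1+(e-1)z$ on $[0,1]$ gives
$$\mathbb E_\theta\, e^{kR_\theta(x)}\le\exp\big((e-1)k/q\big).\tag{D.1}$$

The follower's reward is $R_\theta(a)$ on $\mathcal B_1$. On $\mathcal B_0$ it is $1-R_\theta(a)$ in (a) and (c), and $1$ in (b). Choose $n_1=\lceil|\mathcal B|/(1+e^\eta)\rceil$. Then $n_0/n_1\le e^\eta$. If $n_1=1$, then $n_0/n_1=|\mathcal B|-1$. If $n_1\ge2$, then $n_0/n_1\ge(e^\eta-1)/2$. With $K=e^\eta n_0/n_1$, we therefore have
$$p_\theta(x)=\sigma\big(\gamma R_\theta(x)-\log K\big),\qquad\max\{e^\eta,\kappa/4\}\le K\le e^\gamma.$$
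The action $a=\theta$ has mean at least $1/2$. Any $x$ with $\gamma R_\theta(x)\le3$ has mean at most $e^3/K\le1/4$.

Draw $\theta$ uniformly. Set $n=\min\{T,\lfloor Kv^2/400\rfloor\}$, and define
$$E=\{\gamma R_\theta(x_t)>3\text{ for some }t\le n\}.$$
We show that $\mathbb P(E)\le1/2$.

**Capping.** Run the learner in a modified experiment with logit
$$z_\theta(x)=\min\{\gamma R_\theta(x),3\}-\log K.$$
The two experiments can be coupled to agree until the first action that triggers $E$ has been chosen. So $E$ has the same probability in both. Let $Z$ be the transcript of $n$ rounds of the capped experiment.

**Information.** Let $z_\theta^{(j)}$ be the capped logit with the $j$-th summand removed from $R_\theta$. Let $P_\theta$ and $P_\theta^{(j)}$ be the transcript laws for $z_\theta$ and $z_\theta^{(j)}$. The coordinates of $\theta$ are independent, and $P_\theta^{(j)}$ depends only on $\theta_{-j}$. Hence
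$$I(\theta;Z)\le\sum_jI(\theta_j;Z\mid\theta_{-j})\le\sum_j\mathbb E_\theta\,\mathrm{KL}\big(P_\theta\|P_\theta^{(j)}\big).$$

For logits $z,z'\le3-\log K$, the Bernoulli divergence is at most $\frac{e^3}{2K}(z-z')^2$, because $\sigma'(z)\le e^z$. Moreover,
$$0\le z_\theta(x)-z_\theta^{(j)}(x)\le x_j(\theta_j)/v,$$
and this difference vanishes when $\gamma R_\theta(x)>4$. Therefore
$$\sum_j\big(z_\theta(x)-z_\theta^{(j)}(x)\big)^2\le\frac{\gamma R_\theta(x)}v\,\mathbb 1\{\gamma R_\theta(x)\le4\}\le\frac4v.$$
The chain rule gives $I(\theta;Z)\le2e^3n/(Kv)\le v/9$.

**Fano's inequality.** Let $\mathbb Q$ be the product of the marginal laws of $\theta$ and $Z$. By (D.1) and Markov's inequality,
$$\mathbb Q(E)\le n\,e^{(e-1)v-3v}\le ne^{-v}.$$
Also $\log n\le\gamma+2\log(v/20)\le v/2$. Data processing applied to the indicator of $E$ now gives
$$\mathbb P(E)\le\frac{I(\theta;Z)+\log2}{\log(1/\mathbb Q(E))}\le\frac{v/9+\log2}{v/2}<\frac12.$$

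Outside $E$, each of the first $n$ rounds has regret at least $1/4$. The expected bandit regret is thus at least $n/8\gtrsim\min\{T,\kappa d^2/\eta^4\}$.

### D.3 THE SQUARE-ROOT TERM

This is Assouad's argument. Take $\mathcal A=\Theta=\{\pm1\}^d$, $n_1=\lceil|\mathcal B|/2\rceil$ and $\epsilon=\min\{1,d/\sqrt T\}$. The follower's reward is $\frac12+\epsilon\, a^\top\theta/(\eta d)$ on $\mathcal B_1$ and $\frac12$ on $\mathcal B_0$. Identify $x$ with its mean in $[-1,1]^d$. Then
$$p_\theta(x)=\sigma\big(\epsilon\, x^\top\theta/d+\log(n_1/n_0)\big).$$
All logits lie in $[-1,1+\log2]$, where $\sigma'\ge1/8$. So the regret in round $t$ is at least $\frac\epsilon{8d}\sum_j(1-x_{t,j}\theta_j)$.

Flipping $\theta_j$ changes each logit by at most $2\epsilon/d$. The divergence between the two transcript laws is then at most $T\epsilon^2/(2d^2)\le1/2$, and their total variation distance is at most $1/2$. Averaging over $\theta$ gives $\mathbb E[1-x_{t,j}\theta_j]\ge1/2$. The expected bandit regret is at least $\epsilon T/16=\min\{T,d\sqrt T\}/16$. □

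## E PROOF OF THEOREM 3

Let $\mathcal B=\{0,1\}$, so $\kappa=2e^\eta$. Let $q=k=\lceil\eta\rceil$, and write leader actions as $a=(x,y)\in[q]^k\times\{0,1\}$. Set $\Delta=\min\{1,\sqrt{e^\eta/T}\}$. The hypotheses are pairs
$$(\theta,\tau)\in\big([q]^k\cup\{\circ\}\big)\times\{\Delta,-1\},$$
and the truth is $(\circ,\Delta)$. Use $R_\theta$ from Appendix D.2, with $R_\circ=0$. The rewards at the two states are as follows.

| State | $r(a,0)$ | $r(a,1)$ | $u(a,0)$ | $u(a,1)$ |
|---|---|---|---|---|
| $s$ | $1-4y/\eta$ | $(1-2/\eta)R_\theta(x)$ | $(1-y)/4$ | $1$ |
| $s'$ | $1/2$ | $1/2+\tau y/\eta$ | $0$ | $1$ |

Take $\mathcal U_1=\{u\}$. Assumptions 1 and 2 hold, $d_1=0$, and the Bellman loss vanishes. The unknown part of $r$ is linear in dimension $qk+1$, so Lemma 6 proves part 1.

The algorithm's objective separates into a function of $\theta$ and a function of $\tau$. Each state contributes nonnegative regret, so we may treat the states separately.

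**State $s$.** Let $y$ now denote the mean of the second coordinate under $\alpha(\cdot|0)$, and let $x$ denote the law of the first coordinate under $\alpha(\cdot|1)$. The logit of $b=1$ and the leader's value are
$$z=(\eta-2)R_\theta(x)-\eta+4y,\qquad V=\sigma(z)+(1-\sigma(z))\frac{1-y}4.$$

Under any $\theta\ne\circ$, the optimal value is at least $\sigma(2)>0.88$. Every prescription with $y\le1/2$ has value at most $5/8$. So the greedy prescription has $y>1/2$.

Under the truth, $\sigma(z)\le e^{4-\eta}\le1/20$. The optimal value lies in $[0.25,0.3]$, while $y>1/2$ gives value at most $0.175$. Since $s$ has probability $1/2$, selecting any $\theta\ne\circ$ costs at least $1/28$ in that episode. Each such $\theta$ also raises $W^f$ by more than $1/4$ relative to $\circ$.

Consider one past observation at $s$. Let $z_\theta\ge z_\circ$ be the two logits there. The excess negative log-likelihood of $\theta$ over $\circ$ is
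$$\log\frac{1+e^{z_\theta}}{1+e^{z_\circ}}-b(z_\theta-z_\circ)\le e^{z_\theta}\le e^{4-\eta}e^{kR_\theta(x)}.$$
By (D.1), its average over $\theta\in[q]^k$ is at most $e^{6-\eta}$. So for every history, some $\theta\ne\circ$ has total excess loss at most $(t-1)e^{6-\eta}$.

The algorithm therefore cannot select $\circ$ while $\lambda(t-1)e^{6-\eta}<1/4$. This proves, for every history,
$$\mathrm{Reg}(T)\gtrsim\min\{T,\kappa/\lambda\}.\tag{E.1}$$

**State $s'$.** Here the value is $\sigma(\tau y)$, where $y$ is the mean under $\alpha(\cdot|1)$. Hypothesis $\Delta$ prescribes $y=1$. Hypothesis $-1$ prescribes $y=0$, where the two hypotheses predict the same response. The advantage of $\Delta$ in $W^f$ is $(\sigma(\Delta)-\frac12)/2\in[\Delta/11,\Delta/8]$.

The first episode has no data, so it selects $\Delta$. With probability at least $\sigma(-1)/2\ge1/8$, it visits $s'$ and observes $b=0$. The log-likelihood then favors $-1$ by at least $\log(2\sigma(1))>1/3$.

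If $\lambda\ge\Delta$, the algorithm switches to $-1$ and plays $y=0$. The likelihood difference never changes again, so it keeps this choice forever. Hence
$$\mathbb E\,\mathrm{Reg}(T)\ge(T-1)\Delta/88\gtrsim\min\{T,\sqrt{\kappa T}\}.$$
If $\lambda<\Delta$, then $\kappa/\lambda\ge\sqrt{\kappa T}$, and (E.1) gives the same bound. □
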